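# The Null Distribution of the Domination Number of Proportional-Edge Proximity Catch Digraphs in Fixed and Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceyhan and Priebe (2005) found the limit law of the domination number $\gamma_n$ of the $r$-factor proximity catch digraph on $n$ uniform points in a triangle. For a $d$-simplex, with $r=(d+1)/d$ and vertex regions based on the center of mass, they conjectured that $P(d\le\gamma_n\le d+1)\to1$. In this article we prove the conjecture and find the limit law for every fixed $d\ge2$, every $r\ge1$ and every interior center. In the setting of the conjecture, we then let $d\to\infty$ with $d=n^{o(1)}$. We prove a law of large numbers for $\gamma_n/d$, and show that $\gamma_n$ is concentrated on two consecutive values if and only if $d=o(\log^2n)$. When $d/\log^2n\to\infty$, it is asymptotically normal, with center $(1+o(1))d/e$ and scale of order $\sqrt d/\log n$. The event $\{\gamma_n\ge d\}$ has a threshold at $\log n\sim d^2$, with a Gumbel transition.

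## 1 Introduction

A set of vertices of a digraph is *dominating* if every vertex outside the set receives an arc from it. The *domination number* is the least size of such a set. A *proximity map* assigns a region $N(x)$ to each point $x$. Given a sample $\mathcal X_n=\{X_1,\dots,X_n\}$, the *proximity catch digraph* has vertex set $\mathcal X_n$ and an arc from $X_i$ to $X_j$ whenever $X_j\in N(X_i)$.

Ceyhan and Priebe (2005) introduced the $r$-factor, or *proportional-edge*, proximity map and used the domination number to test for spatial segregation and association. Their main result, Theorem 3 there, concerns uniform data in a triangle and $r=3/2$. It says that the domination number is asymptotically $2$ or $3$, with probabilities about $.7413$ and $.2587$. The analogue in higher dimensions was left as a conjecture.

We describe the digraph in Section 2, settle the case of fixed dimension in Section 3, and treat growing dimension in Section 4. Related work is discussed in Section 5, and the longer proofs are in the Appendix. We write "whp" for "with probability tending to one".

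## 2 Proportional-Edge Proximity Maps and the Corresponding Corner Regions

Let $d\ge2$ and $m=d+1$. The construction is affine invariant, so we use barycentric coordinates and work in
$$\mathfrak S=\Big\{x\in[0,1]^m:\ \sum_jx_j=1\Big\}.$$
Let $\lambda$ be the uniform probability measure on $\mathfrak S$. Throughout we assume the null hypothesis that the $X_i$ are iid with law $\lambda$. If $S\subset\{1,\dots,m\}$ has $d-\ell$ elements, $\ell\ge0$, then under $\lambda$ the coordinates $(z_j)_{j\in S}$ have density
$$\frac{d!}{\ell!}\Big(1-\sum_{j\in S}z_j\Big)^{\ell}\quad\text{on }\Big\{z_j\ge0,\ \sum_{j\in S}z_j\le1\Big\}.\tag{1}$$

Fix an interior point $M$ and $r\in[1,\infty)$. The *vertex region* $R_j$ consists of the points $x$ for which $x_i/M_i$ is largest at $i=j$; see Manukyan and Ceyhan (2017). Ties have probability zero. For $x\in R_j$, the proportional-edge proximity region is
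$$N(x)=\{z\in\mathfrak S:\ 1-z_j\le r(1-x_j)\}.$$
We denote the domination number by $\gamma_n(r,M)$ and the center of mass by $M_C$.

Put $u(x)=\max_i(x_i/M_i)-1$. Let $Q_j$ minimize $u$ over $\mathcal X_n\cap R_j$, and let $U_j=u(Q_j)$. If $R_j$ is unoccupied, set $U_j=\infty$. Then $N(Q_j)=\{z:z_j\ge t_j\}$, where
$$t_j=b_j+rM_jU_j,\qquad b_j=1-r(1-M_j).$$
The *corner region* of an index set $S$ is
$$C_S=\{z\in\mathfrak S:\ z_j<t_j\text{ for all }j\in S\}.$$
We call a region *vacant* if it contains no sample point. The following reduction is known (see Section 5).

**Proposition 1:** We always have $\gamma_n(r,M)\le m$. If every vertex region is occupied and $1\le k\le m$, then $\gamma_n(r,M)\le k$ if and only if some $C_S$ with $|S|=k$ is vacant.

**Proof:** If $X_i\in R_j$, then $X_i\in N(X_i)\subset N(Q_j)$. So the $Q_j$ dominate, and some minimum dominating set consists only of such points. The complement of $\bigcup_{j\in S}N(Q_j)$ is $C_S$, which decreases as $S$ grows. ∎

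## 3 Null Distribution of Domination Number in Fixed Dimension

Let $E_1,E_2,\dots$ be independent standard exponential variables.

**Theorem 1:** Fix $d\ge2$, $r\in[1,\infty)$ and an interior center $M$. If some $b_j<0$, then $\gamma_n(r,M)=1$ whp. Otherwise $\gamma_n(r,M)\in\{d,d+1\}$ whp, and
$$\lim_{n\to\infty}P\big(\gamma_n(r,M)=d+1\big)=\mathbf E\prod_{S\subset B,\ |S|=d}\Big(1-\exp\Big(-\kappa\prod_{j\in S}E_j^{1/d}\Big)\Big).$$
Here $B=\{j:b_j=0\}$ and $\kappa=d!\,r(r-1)^{d-1}$, and an empty product equals $1$.

**Proof:** For small $u>0$, the map $z\mapsto(1+u)M-uz$ takes $\mathfrak S$ onto $\{x:u(x)\le u\}$. The preimage of $R_j$ is the cone with apex $M$ over the facet $\{z_j=0\}$, which has measure $M_j$. Hence $\lambda\{x\in R_j:u(x)\le u\}=M_ju^d$. For fixed $x_j\ge0$ and large $n$, this gives
$$P\big(nM_jU_j^d>x_j\text{ for all }j\big)=\Big(1-\frac1n\sum_jx_j\Big)^n .$$
Thus $(nM_jU_j^d)_j$ converges in law to $(E_j)_j$. If $b_j<0$, then whp $t_j<0$, and $Q_j$ alone dominates.

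Suppose all $b_j\ge0$. Given $Q_1,\dots,Q_m$, the other $n-m$ points are iid uniform outside
$$D=\bigcup_j\{x\in R_j:u(x)<U_j\},$$
and $\lambda(D)=O_P(1/n)$. For $|S|\le d$, (1) shows that $\lambda(C_S)$ is at least a positive constant times $\prod_{j\in S}\min\{t_j,1/(2d)\}$. Now $t_j$ has order $n^{-1/d}$ for $j\in B$, and is bounded away from zero for $j\notin B$. So if $|S\cap B|<d$, then $n\lambda(C_S\setminus D)\to\infty$ in probability, and whp $C_S$ is not vacant. In particular, $\gamma_n(r,M)\ge d$ whp.

It remains to consider $S\subset B$ with $|S|=d$. These corners shrink to distinct vertices of $\mathfrak S$. Hence whp they are disjoint from each other, from $D$, and from the $Q_j$. Since $M_j=(r-1)/r$ for $j\in B$, whp
$$n\lambda(C_S)=n\,d!\prod_{j\in S}t_j=\kappa\prod_{j\in S}(nM_jU_j^d)^{1/d}.$$
Conditionally on the $Q_j$, the multinomial counts in these corners are asymptotically independent Poisson variables with these means. Proposition 1 and bounded convergence finish the proof. ∎

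The limit is nondegenerate exactly when all $b_j\ge0$ and $|B|\ge d$. This happens in two cases:

- $r=(d+1)/d$ and $M=M_C$;
- $1<r<(d+1)/d$ and $M$ is a vertex of the simplex $\{x\in\mathfrak S:x_j\ge(r-1)/r\text{ for all }j\}$.

The first case gives the conjecture of Ceyhan and Priebe (2005).

**Corollary 1:** For fixed $d\ge2$, $\gamma_n((d+1)/d,M_C)$ converges in law to $d+\mathrm{Bernoulli}(P_d)$, where
$$P_d=\mathbf E\prod_{i=1}^{m}\Big(1-\exp\Big(-\kappa_d\prod_{j\le m,\ j\ne i}E_j^{1/d}\Big)\Big),\qquad\kappa_d=\frac{(d+1)!}{d^d}.$$
Moreover $\kappa_d^me^{-m\kappa_d}\le P_d\le\kappa_d^m$, so $P_d\sim\kappa_d^{d+1}$ as $d\to\infty$.

**Proof:** Only the bounds need proof. Apply $xe^{-x/2}\le1-e^{-x}\le x$ to each factor. The product of the $m$ arguments is $\kappa_d^m\prod_jE_j$, which gives the upper bound. Under the law weighted by $\prod_jE_j$, each $E_j$ has mean $2$, so each argument has mean at most $2\kappa_d$. Jensen's inequality gives the lower bound. ∎

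For $d=2$, a given corner with $|S|=2$ is vacant with limiting probability $\mathbf E\exp(-\frac32\sqrt{E_1E_2})\approx.4126$. This agrees with the value found by Ceyhan and Priebe (2005).

## 4 Null Distribution of Domination Number in Growing Dimension

From now on $\gamma_n=\gamma_n((d+1)/d,M_C)$, so that $t_j=U_j/d$. The dimension $d$ depends on $n$. We write $L=\log n$, and our basic assumption is
$$d\to\infty,\qquad L/\log d\to\infty.\tag{A}$$

We begin with the first-order behavior. For $0<a\le\infty$, let
$$\psi_a(\theta)=1-\log\int_0^ae^{\theta(1-x)}dx,\qquad J(u)=\max_{\theta\in\mathbb R}\psi_{1+u}(\theta).$$
By Lemma 2 in the Appendix, $J$ is a decreasing bijection of $(0,\infty)$. For $0<c<\infty$, define $u_c$ by $J(u_c)=c$, and put
$$g(c)=\inf_{\theta>0}\frac{c+\theta-1-\log\theta}{-\log(1-e^{-\theta u_c})},\qquad g(0)=\frac1e,\qquad g(\infty)=1 .$$

**Theorem 2:** (Law of Large Numbers) Suppose (A) holds and $L/d\to c\in[0,\infty]$. Then $\gamma_n/d\to g(c)$ in probability. If $c<\infty$, then $0<g(c)<1$.

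**Proof:** See Appendix. ∎

To describe the fluctuations, let $Y=\log E_1$ and $H(x)=-x\log x-(1-x)\log(1-x)$. Choose $\beta_0\in\mathbb R$ and $\beta>0$ so that $\rho(y)=(1+e^{\beta_0+\beta y})^{-1}$ satisfies
$$\mathbf E\,\rho(Y)=1/e,\qquad\mathbf E\,H(\rho(Y))=\beta/e.\tag{2}$$
Such a pair exists. The first equation determines $\beta_0$ as a continuous function of $\beta\ge0$, and $\mathbf EH(\rho(Y))-\beta/e$ is positive at $\beta=0$ and negative for $\beta>e\log2$. Set
$$\Psi(y)=-\beta^{-1}\log\big(1+e^{-\beta_0-\beta y}\big),\qquad\sigma^2=\mathbf{Var}\,\Psi(Y).$$
Then $\Psi'=\rho$ and $0<\sigma<\infty$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3:** (Normal Approximation) Suppose (A) holds and $L/d\to0$. Then there are real numbers $a_n\sim d/e$ such that
$$\sup_{k\in\mathbb Z}\left|P(\gamma_n\le k)-\Phi\Big(\frac{(k-a_n)\log n}{\sigma\sqrt d}\Big)\right|\to0 .$$
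In particular, if also $d/\log^2n\to\infty$, then $(\gamma_n-a_n)\log n/\sqrt d$ converges in law to $\mathcal N(0,\sigma^2)$.

**Proof:** See Appendix. ∎

The next result shows how far the two-valued behavior in fixed dimension persists.

**Theorem 4:** (Two-Point Concentration) Suppose $d\ge2$ and $\log d=o(\log n)$. Then
$$\max_kP\big(\gamma_n\in\{k,k+1\}\big)\to1\quad\text{if and only if}\quad d=o(\log^2n).$$

**Proof:** See Appendix. ∎

The two values need not be $d$ and $d+1$. The last theorem describes how $\gamma_n$ climbs to $d$ as the sample grows. Let $c_E$ be Euler's constant.

**Theorem 5:** (Gumbel Transitions) Suppose $d\to\infty$ and $\liminf L/d^2>0$. Fix an integer $\ell\ge0$ and put
$$\Lambda_\ell=\frac{\sqrt{2\pi}\,e^{-c_E}}{\ell!}\,d^{\ell+3/2}e^{-d}n^{\ell/d}.$$
Then
$$P(\gamma_n>d-\ell)=\exp\Big(-\frac{d^{\ell+1}}{(\ell+1)!}\,e^{-\Lambda_\ell}\Big)+o(1).$$

**Proof:** See Appendix. ∎

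**Corollary 2:** Assume (A).

(i) $P(\gamma_n\ge d)$ tends to $1$ if $\liminf L/d^2>1$, and to $0$ if $\limsup L/d^2<1$.

(ii) If $\Lambda_1-2\log d\to x\in\mathbb R$, then $P(\gamma_n\ge d)\to\exp(-e^{-x}/2)$.

(iii) If $d^2/L\to x\in[0,\infty)$ and $x$ is not a positive integer, then $\gamma_n=d-\lfloor x\rfloor$ whp.

**Proof:** See Appendix. ∎

## 5 Discussion

Catch digraphs on random data go back to Priebe et al. (2001), who found the law of the domination number for spherical proximity regions on the line. For proportional-edge maps in the plane, Ceyhan and Priebe (2007) extended their 2005 theorem to general $r$ and $M$, and Ceyhan (2011) developed the associated tests. Both papers leave the limit in higher dimensions as a conjecture (Conjecture 5.14 and Section 8 of the respective arXiv versions). The planar case of Theorem 1 is due to these authors. We know of no earlier determination of the limit law for $d\ge3$, or for growing $d$.

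The reduction to the points $Q_j$ in Proposition 1 is from Ceyhan and Priebe (2005). Manukyan and Ceyhan (2017) use it in all dimensions, with barycentric coordinates, to compute minimum dominating sets.

The second moment method is a standard route to two-point concentration. See Wieland and Godbole (2001) and Bohman et al. (2024) for domination in binomial random graphs, and Deering et al. (2012) for random hitting sets. Here the covering regions themselves depend on the sample, so we apply the method conditionally. The randomness of these regions produces the normal fluctuations in Theorem 3. Lemma 1(b) is a form of the classical negative dependence of log-concave variables conditioned on their sum; compare Efron (1965) and Joag-Dev and Proschan (1983). The exponential tilting in Lemma 2 and the entropy comparison with a product measure in Lemma 5 are standard large deviation devices.

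For testing in high dimensions, Corollary 2 shows that the fixed-dimension limit becomes accurate only at sample sizes $\exp((1+o(1))d^2)$. By Corollary 1, that limit is also nearly degenerate.

All our results concern uniform data in one simplex. Those of Section 4 require $r=(d+1)/d$ and $M=M_C$, and do not cover samples of size polynomial in $d$. The centering $a_n$ is explicit only to first order.

## 6 Appendix

The letter $K$ denotes a positive constant that does not depend on $n$ and may change from line to line. We use three standard facts.

- **(F1)** Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A log-concave density on $\mathbb R$ with variance $s^2$ takes a value in $[1/(8s),1/s]$ at its mean (Lovász and Vempala, 2007).
- **(F3)** A log-concave law on $\mathbb R$ satisfies a Poincaré inequality (Bobkov, 1999), and this inequality tensorizes. The density $e^{y-e^y}$ of $Y$ is log-concave. Hence $\mathbf{Var}f\le K\,\mathbf E|\nabla f|^2$ for every Lipschitz function $f$ of $m$ independent copies of $Y$, with $K$ independent of $m$.

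### Volume estimates

For $t\in(0,\infty)^m$, let $G(t)=\lambda\{z:z_j\le t_j\text{ for all }j\}$. It is positive exactly when $\sum_jt_j>1$. Let
$$F(u)=\lambda\{x:u(x)\le u\}=G\Big(\frac{1+u}m,\dots,\frac{1+u}m\Big),\qquad\varphi=\log F,$$
with $F(u)=0$ for $u\le0$. Let $v_k(u)$ be the value of $G$ when $k$ coordinates equal $u/d$ and the others equal $1$.

**Lemma 1:**

(a) $G$ is symmetric, continuously differentiable and log-concave. In particular, $\varphi$ is concave and $G(t)\le F(\sum_jt_j-1)$.

(b) Where $G>0$, $\partial_j\log G$ is nonincreasing in every coordinate. Consequently, lowering the $j$th coordinate from $1$ to $t_j$ multiplies $G$ by a factor that is nondecreasing in every coordinate and is at most $1-(1-t_j)^d$.

(c) $F(u)=u^dF(1/u)\le u^d$ for $u>0$, with equality when $u\le1/d$.

**Proof:** (a) Inclusion–exclusion gives $G(t)=\sum_S(-1)^{|S|}(1-\sum_{j\in S}t_j)_+^d$, which is $C^1$. Log-concavity follows from (F1). The inequality follows by averaging $t$ over all permutations of its coordinates.

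(b) Monotonicity in $t_j$ follows from (a). For $i\ne j$, fix the other coordinates and write
$$G(t_i,t_j)=\int_0^{t_i}\!\!\int_0^{t_j}f(1-x-y)\,dy\,dx .$$
Here $f$ is $d!$ times a convolution of indicators of intervals, so it is log-concave. Thus for $x<x'$ and $y<y'$,
$$f(1-x-y)f(1-x'-y')\le f(1-x-y')f(1-x'-y).$$
Integrate over $0\le x\le t_i\le x'\le t_i'$ and $0\le y\le t_j\le y'\le t_j'$, and add the common terms to both sides. This gives
$$G(t_i,t_j)\,G(t_i',t_j')\le G(t_i,t_j')\,G(t_i',t_j),$$
which is the monotonicity in $t_i$. Integrating $\partial_j\log G$ over $[t_j,1]$ shows that the factor is monotone. It equals $1-(1-t_j)^d$ when all other coordinates are $1$.

(c) Substitute $x_j=(1+u)/m-uz_j$. The conditions $0\le x_j\le(1+u)/m$ become $0\le z_j\le(1+1/u)/m$. Finally, $F=1$ on $[d,\infty)$. ∎

**Lemma 2:** Let $d\to\infty$.

(a) If $u\to u_*\in(0,\infty)$, then $\varphi(u)/m\to-J(u_*)$. If also $k/m\to\alpha\in(0,1)$, then
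$$\frac1m\log v_k(u)\to-\max_{\theta>0}\big[1-\theta+\log\theta-\alpha\log(1-e^{-\theta u_*})\big].$$

(b) $J$ is a continuous, strictly decreasing bijection of $(0,\infty)$.

(c) If $u\to\infty$ and $me^{-u}\to\infty$, then $-\varphi(u)\sim me^{-1-u}$.

**Proof:** (a) For $a_j\in(0,\infty]$, we have
$$G(a/m)=d!\,m^{-d}\,(1_{[0,a_1]}*\dots*1_{[0,a_m]})(m),$$
where $a_j=\infty$ imposes no constraint. Take independent variables on the intervals $[0,a_j]$ with densities proportional to $e^{-\theta x}$, and let $f_\theta$ be the density of their sum. Then
$$G(a/m)=d!\,m^{-d}e^m\exp\Big(-\sum_j\psi_{a_j}(\theta)\Big)f_\theta(m).$$
Choose $\theta$ to maximize $\sum_j\psi_{a_j}$. Differentiation shows that $f_\theta$ then has mean $m$.

In our two cases, $m^{-1}\sum_j\psi_{a_j}$ converges to $\psi_{1+u_*}$ on $\mathbb R$, or to $\alpha\psi_{u_*}+(1-\alpha)\psi_\infty$ on $(0,\infty)$. The latter function is the bracket in the statement. Each limit is strictly concave and tends to $-\infty$ at both ends of its domain. So the maximizers and maxima converge, and $f_\theta$ has variance of order $m$. Now apply (F2) and Stirling's formula.

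(b) By (a) and Lemma 1, $J$ is convex, hence continuous, and $J(u)\ge\max\{0,-\log u\}$. It is strictly decreasing because $\psi_a(\theta)$ is strictly decreasing in $a$. As $a\to\infty$, $\psi_a(\theta)\to1-\theta+\log\theta$ uniformly on $[1/2,2]$. This limit has its unique maximum, $0$, at $\theta=1$. By concavity, $J(u)\to0$ as $u\to\infty$.

(c) Lemma 1(b) gives $F(u)\le[1-(1-\frac{1+u}m)^d]^m$. Since $u\le\log m$ eventually, $-\varphi(u)\ge(1-o(1))me^{-1-u}$.

For the other direction, represent a uniform point as $(E_j/\sum_iE_i)_j$. Fix $\varepsilon>0$ and let $a=1+u-\varepsilon$. Given $\max_jE_j\le a$, the $E_j$ are iid with bounded variance and mean $1-a/(e^a-1)=1-o(1/u)$. By Chebyshev's inequality, $\sum_jE_j\ge ma/(1+u)$ with conditional probability tending to one. Hence $F(u)\ge\frac12(1-e^{-a})^m$ eventually. Take logarithms and let $\varepsilon\to0$. ∎

### The expected number of points in a corner

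In the rest of the Appendix we assume (A), unless stated otherwise. Passing to subsequences, we also assume $L/d\to c\in[0,\infty]$.

For $y\in\mathbb R^m$, let $\bar y_j$ be the point of $[-2\log m,\log m]$ nearest to $y_j$. Define $u_j$ by $nF(u_j)=me^{\bar y_j}$. Then $u_j\in[u^-,u^+]$, where
$$nF(u^-)=1/m,\qquad nF(u^+)=m^2 .$$
Put
$$\mu_S(y)=n\lambda\{z:z_j<u_j/d\text{ for all }j\in S\},\qquad q=1-(1-u^+/d)^d,\qquad p=eL/d .$$

**Lemma 3:** The following statements hold uniformly in $y$, $S$ and $j$. Derivatives are taken where they exist.

(a) If $c=0$, then $e^{-u^\pm}\sim p$ and $1-q\sim p$. If $0<c<\infty$, then $u^\pm\to u_c$. If $c=\infty$, then $q\le u^+\to0$ and
$$nv_k(u^+)\le e^{-d+o(d)}(d/u^+)^{d-k}\qquad(k\le d).\tag{3}$$
In all cases, $\varphi'(u^+)/\log m\to\infty$.

(b) $\mu_{S\cup\{j\}}\le q\mu_S$ for $j\notin S$. If $|S|\le d$, then $0\le\partial\log\mu_S/\partial y_j\le K/d$.

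(c) Let $c=0$ and $|S|\le m/2$. If $j\notin S$, then $\log(\mu_S/\mu_{S\cup\{j\}})\sim p$. If $j\in S$ and $-2\log m<y_j<\log m$, then $\partial\log\mu_S/\partial y_j\sim e/d$.

**Proof:** (a) By (A), $-\varphi(u^\pm)\sim L$.

Let $c=0$ and $u_*=\log(m/L)-1$. By Lemma 2(c), the convex functions $s\mapsto-\varphi(u_*+s)/L$ converge pointwise to $e^{-s}$. They therefore converge locally uniformly, and so do their derivatives. Hence $u^\pm=u_*+o(1)$, and
$$\varphi'(u)\sim L\ \text{ on }[u^-,u^+],\qquad-\varphi(mu^-/d-1)\sim\varphi'(mu^-/d-1)\sim eL.\tag{4}$$
This gives the claims for $c=0$.

If $0<c<\infty$, Lemma 2 gives $u^\pm\to u_c$. If $c=\infty$, it gives $u^+\to0$, and $q\le u^+$ by Bernoulli's inequality. Lemma 2 also shows that $\varphi(w)=o(d)$ whenever $w\to\infty$. So for $c=\infty$, Lemma 1(c) gives $n(u^+)^d=e^{o(d)}$. By (1), $v_k(u)\le d!\,(u/d)^k$, and (3) follows.

For $c>0$ and $u\in[u^-,u^+]$, concavity gives
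$$u\varphi'(u)\ge\varphi(2u)-\varphi(u)\ge d/K.\tag{5}$$
For finite $c$, the last step holds because $J$ is strictly decreasing. For $c=\infty$, the difference is $d\log2+o(d)$ by Lemma 1(c). The claim about $\varphi'(u^+)$ follows from (4) and (5).

(b) The first claim is Lemma 1(b). For $j\in S$,
$$\frac{\partial\log\mu_S}{\partial y_j}=\frac{\partial_j\log G(t)}{d\,\varphi'(u_j)},$$
where $t_i=u_i/d$ for $i\in S$ and $t_i=1$ otherwise. The density (1) is nonincreasing in each coordinate, so $\partial_j\log G\le1/t_j$. With (5), this settles the case $c>0$.

If $c=0$, Lemma 1(b) gives
$$d(1-u_j/d)^{d-1}\le\partial_j\log G(t)\le\partial_j\log G(u^-/d,\dots,u^-/d)=\varphi'(mu^-/d-1).$$
Both bounds are asymptotic to $eL$. By (4), this completes (b) and proves the derivative estimate in (c).

(c) Let $D_k=\log(v_k(u^-)/v_{k+1}(u^-))$. By Lemma 1(b), $D_k$ is nondecreasing in $k$, and
$$(1-o(1))p\le\log(\mu_S/\mu_{S\cup\{j\}})\le D_{|S|}.$$
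By (4), $\sum_{k=0}^{m-1}D_k=-\varphi(mu^-/d-1)\sim mp$. Thus
$$(m-k)D_k\le(1+o(1))mp-kD_0 .$$
Since $D_0\ge(1-o(1))p$, we get $D_k\le(1+o(1))p$ for $k\le m/2$. ∎

Now let $Y_j=\log(nF(U_j)/m)$ and $\mathbf Y=(Y_1,\dots,Y_m)$. For each sample point, the index of its vertex region and the value $F(u(X_i))$ are independent and uniform. So, on the event that all vertex regions are occupied, $(e^{Y_j})_j$ has density
$$\frac{n(n-1)\cdots(n-m+1)}{n^m}\Big(1-\frac1n\sum_jx_j\Big)^{n-m}\quad\text{on }[0,n/m]^m .$$
Since $m^4/n\to0$, this is $(1+o(1))e^{-\sum_j x_j}$ uniformly on $[0,m]^m$. Therefore
$$\mathbf Y\text{ is within total variation distance }o(1)\text{ of }m\text{ independent copies of }Y.\tag{6}$$

Let $\mathcal G$ be the event that $-2\log m<Y_j<\log m$ for all $j$ and $\sum_jY_j^2\le3m$. By (6) and $\mathbf EY^2<2$, $\mathcal G$ holds whp. On $\mathcal G$, all vertex regions are occupied and $\mu_S(\mathbf Y)=n\lambda(C_S)$. Let $\mu_k^0$ be the common value of $\mu_S(0)$ for $|S|=k$. Lemma 3(b) shows that on $\mathcal G$,
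$$\mu_k^0/K\le\mu_S(\mathbf Y)\le K\mu_k^0\qquad(|S|=k\le d).\tag{7}$$

### Proof of Theorem 2

On $\mathcal G$ we have $u^-\le U_j\le u^+$ for all $j$. Proposition 1 and union bounds give
$$P(\gamma_n>k)\le nv_k(u^+)+o(1),\qquad P(\gamma_n\le k)\le2^me^{-nv_k(u^-)}+o(1).\tag{8}$$
Take $k=\lfloor\alpha m\rfloor$ with $0<\alpha<1$.

*Case $c=0$.* For $\alpha<1/2$, Lemma 3(c) gives $\log(nv_k(u^\pm))=(1-e\alpha+o(1))L$. Since $L/\log m\to\infty$, (8) yields $\gamma_n/d\to1/e$.

*Case $c=\infty$.* We have $u^-\ge(nm)^{-1/d}$ by Lemma 1(c), and $d!/(d-k)!\ge(d/e)^k$. So (1) gives $v_k(u^-)\ge e^{-O(d)}(u^-)^k$. Hence $\log(nv_k(u^-))\ge(1-\alpha-o(1))L$, and (8) yields $\gamma_n/d\to1$.

*Case $0<c<\infty$.* The maximum in Lemma 2(a), with $u_*=u_c$, is greater than $c$ if $\alpha>g(c)$ and less than $c$ if $\alpha<g(c)$. Accordingly, $nv_k(u^\pm)$ is exponentially small or exponentially large in $m$. By (8), it remains to show that $0<g(c)<1$.

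The ratio defining $g(c)$ is positive and continuous. It tends to $1$ as $\theta\to0$ and to $\infty$ as $\theta\to\infty$. So $g(c)>0$.

For $g(c)<1$ we need some $\theta>0$ with $\psi_{u_c}(\theta)>c$. By continuity, $\theta=0$ also suffices. Let $\theta_*$ maximize $\psi_{1+u_c}$. If $\theta_*\ge0$, then $\psi_{u_c}(\theta_*)>\psi_{1+u_c}(\theta_*)=c$. If $\theta_*<0$, then $e^{\theta_*(1-x)}\ge1$ on $[1,1+u_c]$, so $c<1-\log u_c=\psi_{u_c}(0)$. ∎

### A conditional second moment estimate

Let $h_k=\log\binom mk$ and $Z_k=\sum_{|S|=k}e^{-\mu_S(\mathbf Y)}$.

**Lemma 4:** Let $k=k_n$. If $c<\infty$, assume $\varepsilon m\le k\le(1-\varepsilon)m$ for a fixed $\varepsilon>0$. If $c=\infty$, assume $m/2\le k\le d$. Then for every sequence $\omega\to\infty$,
$$P(\gamma_n\le k,\ Z_k\le1/\omega)\to0,\qquad P(\gamma_n>k,\ Z_k\ge\omega)\to0 .$$

**Proof:** If $c=\infty$, put $\varepsilon=1/2$. We abbreviate $\mu_S(\mathbf Y)$ to $\mu_S$.

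*Step 1: conditioning.* Let $I=\{x:u(x)\le u^+\}$, so $\lambda(I)=m^2/n$. Call a sample point *inner* if it lies in $I$, and *outer* otherwise. Let $\mathcal F$ record which points are inner, together with the vertex region and the value of $u$ for each inner point. Then $\mathcal G\in\mathcal F$, and on $\mathcal G$ the corners are determined by $\mathcal F$. Given $\mathcal F$, the outer points are iid uniform on $\mathfrak S\setminus I$ and independent of the inner points.

For $|S|=k$, let $C_S^+=\{z:z_j<u^+/d\text{ for }j\in S\}$ and $\eta=\lambda(C_S^+\cap I)$. On $\mathcal G$ we have $C_S\subset C_S^+$. By Lemma 1(a) and $u^+=O(\log m)$,
$$\eta\le F\Big(u^+-\frac km\Big(1-\frac{u^+}d\Big)\Big)\le F(u^+-\varepsilon/2)\le\frac{m^2}n\,e^{-\varepsilon\varphi'(u^+)/2}.$$
So $mn\eta\to0$ by Lemma 3(a).

Consider a uniform point with vertex region $R_j$ and value $u$. By symmetry, its conditional probability of lying in $C_S^+$ is $f_1(u)$ if $j\in S$ and $f_0(u)$ otherwise, where $f_0,f_1$ depend on $S$ only through $k$. Thus
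$$\eta=\int_0^{u^+}\Big(\frac kmf_1+\frac{m-k}mf_0\Big)dF .$$
Let $\Xi$ be the sum of $(f_0+f_1)(u(X_i))$ over the inner points. Since $1\le k\le d$, we have $\mathbf E\,\Xi\le mn\eta\to0$. For every $k$-set $S$, the conditional probability that $C_S^+$ contains an inner point is at most $\Xi$.

We may therefore work on an $\mathcal F$-measurable event of probability $1-o(1)$ on which $\mathcal G$ holds, $\Xi=o(1)$ uniformly, and there are at most $2m^2$ inner points. Let $A$ be a union of one or two corners with $k$ indices each. Then $n\lambda(A\cap I)=o(1)$. Since $m^3/n\to0$,
$$P(A\text{ has no outer point}\mid\mathcal F)=(1+o(1))e^{-n\lambda(A)}\quad\text{uniformly for }n\lambda(A)\le Km.\tag{9}$$
If $n\lambda(A)>2m$, this probability is at most $e^{-m}$.

*Step 2: first moment.* Let $W$ count the vacant corners $C_S$ with $|S|=k$. Then
$$\mathbf E[W\mid\mathcal F]\le(1+o(1))Z_k+2^me^{-m}.$$
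Proposition 1 and Markov's inequality give the first assertion.

*Step 3: second moment.* Suppose $Z_k\ge\omega$. Then some $\mu_S\le h_k$, so all $\mu_S\le Km$ by (7). Since $C_S\cap C_{S'}=C_{S\cup S'}$, Step 1 gives
$$\mathbf E[W\mid\mathcal F]=(1+o(1))Z_k,\qquad\mathbf E[W^2\mid\mathcal F]\le(1+o(1))\sum_{S,S'}e^{-\mu_S-\mu_{S'}+\mu_{S\cup S'}}.$$
Write $i=|S\setminus S'|$. By Lemma 3(b), $\mu_{S\cup S'}\le q^i\mu_{S'}$. Let $i_0$ be the least positive integer with $q^{i_0}\le m^{-2}$. Pairs with $i\ge i_0$ contribute at most $e^{K/m}Z_k^2$ to the sum. The other pairs contribute at most $Z_k\Theta$, where
$$\Theta=\max_S\sum_{S':\ i<i_0}\exp\big(-(1-q^i)\mu_{S'}\big).$$
By Chebyshev's inequality, it suffices to prove $\Theta=o(Z_k)$. If $i_0=1$, then $\Theta=1$. Passing to a subsequence, assume $i_0>1$.

We claim that either $\gamma_n\le k$ whp, in which case there is nothing to prove, or
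$$\frac{(1-q)h_k}{\log m}\to\infty\quad\text{and}\quad\sum_{i<i_0}\binom mi^2=e^{o(h_k)}.\tag{10}$$

- If $c<\infty$, then $h_k\asymp m$ and $1-q\asymp L/d$. By (A), $i_0\le1+2\log m/(1-q)=o(m)$, and (10) holds.
- If $c=\infty$ and $d-k\le\sqrt d$, note that $i_0>1$ implies $u^+\ge q>m^{-2}$. So (3) and (8) give $\gamma_n\le k$ whp.
- If $c=\infty$ and $d-k>\sqrt d$, then $h_k\ge\sqrt d\log2$, $q\to0$ and $i_0=O(\log m)$. Again (10) holds.

Assume (10). For a given $S$, at most $\binom mi^2$ sets $S'$ satisfy $|S\setminus S'|=i$. If all $\mu_S\le h_k/2$, then $Z_k\ge e^{h_k/2}$ and $\Theta\le e^{o(h_k)}$. Otherwise, all $\mu_S\ge h_k/K$ by (7). Using $1-q^i\ge\frac12\min\{1,i(1-q)\}$, we then get
$$\Theta\le1+\sum_{i\ge1}m^{2i}e^{-i(1-q)h_k/K}+e^{o(h_k)-h_k/K}=1+o(1).$$
In both cases $\Theta=o(Z_k)$. ∎

### A threshold variable

Let $c<\infty$, and let $k_0$ be the least integer with $P(\gamma_n\le k_0)\ge1/2$. By Theorem 2, $k_0/m\to g(c)\in(0,1)$. So $h:=h_{k_0}\asymp m$, and $|h_k-h|\le K|k-k_0|$ whenever $|k-k_0|\le\sqrt d$. For such $k$, define $T_k(y)$ as the unique solution of
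$$\binom mk^{-1}\sum_{|S|=k}e^{-w_S}=e^{-h},\qquad w_S=e^{-T_k(y)}\mu_S(y).\tag{11}$$
We record three properties of $T_k$.

*Its sign decides whether $\gamma_n\le k$.* By (11), $\min_Sw_S\le h\le\max_Sw_S$. So on $\mathcal G$, (7) gives $w_S\asymp m$ for all $S$. Let $0<\delta\le1$. On $\mathcal G$,
$$T_k\ge\delta\ \Rightarrow\ \log Z_k\le h_k-h-\delta m/K,\qquad T_k\le-\delta\ \Rightarrow\ \log Z_k\ge h_k-h+\delta m/K .$$
If $\delta m/(1+|k-k_0|)\to\infty$, Lemma 4 therefore yields
$$P(T_k(\mathbf Y)\le-\delta)-o(1)\le P(\gamma_n\le k)\le P(T_k(\mathbf Y)<\delta)+o(1).\tag{12}$$
By (6), this remains true when $\mathbf Y$ is replaced by $m$ independent copies of $Y$. From now on $T_k$ is evaluated at such copies, still denoted $Y_j$, and $\tau_k=\mathbf ET_k$.

*Its increments.* Adding a uniformly chosen new index to a uniform $k$-set gives a uniform $(k+1)$-set. So uniform upper and lower bounds on $\log(\mu_S/\mu_{S\cup\{j\}})$ are also bounds on $T_k-T_{k+1}$. By Lemma 3,
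$$\tau_k-\tau_{k+1}\ge\log(1/q),\qquad\text{and}\qquad\tau_k-\tau_{k+1}\sim p\ \text{ uniformly if }c=0.\tag{13}$$

*Its gradient.* Let $\nu$ be the probability measure on $k$-sets proportional to $w_Se^{-w_S}$. Differentiating (11) gives
$$\frac{\partial T_k}{\partial y_j}=\sum_S\nu(S)\frac{\partial\log\mu_S}{\partial y_j}\in[0,K/d].\tag{14}$$
In particular, $\mathbf{Var}\,T_k\le K/d$ by (F3).

### Proof of Theorem 3

**Lemma 5:** If $c=0$ and $|k-k_0|\le\sqrt d$, then $\sqrt d\,(T_k-\tau_k)/(e\sigma)$ converges in law to $\mathcal N(0,1)$.

**Proof:** We show that $\nu$ is close in entropy to a product measure, which identifies the gradient in (14).

Call $y$ *typical* if it satisfies the conditions defining $\mathcal G$, and the averages over $j$ of $\rho(y_j)$, $y_j\rho(y_j)$ and $\log(1-\rho(y_j))$ are within $m^{-1/3}$ of the corresponding expectations under $Y$. Whp $(Y_j)_j$ is typical. The estimates below are uniform over typical $y$.

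Let $P_\rho$ be the law of the random set that contains each $j$ independently with probability $\rho(y_j)$. Put $s=\beta/e$ and
$$x_S=\frac em\sum_{j\in S}y_j-e\,\mathbf E[Y\rho(Y)].$$
The numbers $x_S$ are bounded, since $\sum_jy_j^2\le3m$. We have
$$\log P_\rho(S)=\sum_{j}\log(1-\rho(y_j))-\beta_0|S|-\beta\sum_{j\in S}y_j,$$
and $H(\rho(y))=-\log(1-\rho(y))+(\beta_0+\beta y)\rho(y)$. So (2) gives
$$\log P_\rho(S)=-sm(1+x_S)+o(m)\qquad\text{whenever }|S|=m/e+o(m).\tag{15}$$
Next, integrate the derivative estimate of Lemma 3(c) along the segment from $0$ to $y$. Together with $w_S\asymp m$, this gives
$$w_S=Am\,e^{x_S}+o(m)\qquad(|S|=k),\tag{16}$$
where $A=A(y)\asymp1$ does not depend on $S$.

We claim that $A\ge s-o(1)$. By Chebyshev's inequality, with $P_\rho$-probability at least $1/2$ we have $|S|=m/e+o(m)$ and $x_S=o(1)$. By (15), there are at least $e^{sm-o(m)}$ such sets. Adjust each of them to size $k$ by adding or removing $o(m)$ indices. This map is at most $e^{o(m)}$-to-one. By the Cauchy–Schwarz inequality, it changes $x_S$ by $o(1)$. So (11) and (16) give
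$$e^{o(m)}=e^{h_k-h}=\sum_{|S|=k}e^{-w_S}\ge e^{(s-A)m-o(m)},$$
which proves the claim.

Since $e^x\ge1+x$, it follows that for every $k$-set $S$,
$$\nu(S)\le e^{-w_S+o(m)}\le e^{-sm(1+x_S)+o(m)}\le P_\rho(S)\,e^{o(m)}.$$
Hence the relative entropy of $\nu$ with respect to $P_\rho$ is $o(m)$. Because $P_\rho$ is a product measure, this entropy is at least the sum of the relative entropies of the marginals. Pinsker's inequality gives
$$\sum_j\big(\nu\{S:j\in S\}-\rho(y_j)\big)^2=o(m).$$

Let $R(y)=(d/e)T_k(y)-\sum_j\Psi(y_j)$. By (14) and Lemma 3(c), for typical $y$,
$$\partial R/\partial y_j=\nu\{S:j\in S\}-\rho(y_j)+o(1).$$
So $|\nabla R|^2=o(m)$ for typical $y$, while $|\nabla R|^2\le Km$ almost everywhere. By (F3), $\mathbf{Var}\,R=o(m)$. The central limit theorem for $\sum_j\Psi(Y_j)$ completes the proof. ∎

To prove Theorem 3, let $\Delta=\lfloor\sqrt{d/L}\rfloor$. Then $\Delta\to\infty$ and $\Delta=o(\sqrt d)$. For any sequence $k$ with $|k-k_0|\le\Delta$, apply (12) with $\delta=\varepsilon/\sqrt d$, use Lemma 5, and let $\varepsilon\to0$. This gives, uniformly in such $k$,
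$$P(\gamma_n\le k)=\Phi\big(-\sqrt d\,\tau_k/(e\sigma)\big)+o(1).\tag{17}$$
By the definition of $k_0$, we have $\sqrt d\,\tau_{k_0}\le o(1)$ and $\sqrt d\,\tau_{k_0-1}\ge-o(1)$. Since $\Delta p\sqrt d\asymp\sqrt L\to\infty$, (13) gives
$$\sqrt d\,\tau_{k_0-\Delta}\to\infty,\qquad\sqrt d\,\tau_{k_0+\Delta}\to-\infty .$$

Thus the piecewise linear interpolation of $k\mapsto\tau_k$ has a zero $a_n$ within $\Delta$ of $k_0$. In particular, $a_n\sim d/e$. By (13), $\tau_k=-(1+o(1))p\,(k-a_n)$ uniformly for $|k-k_0|\le\Delta$. Substituting this and $p=eL/d$ into (17) proves the approximation for these $k$. Both distribution functions tend to $0$ at $k_0-\Delta$ and to $1$ at $k_0+\Delta$, so monotonicity extends it to all $k$.

If $d/L^2\to\infty$, the lattice spacing $L/\sqrt d$ tends to zero, and convergence in law follows. ∎

### Proof of Theorem 4

We argue along subsequences. If $d$ is bounded, Corollary 1 applies. Otherwise we may assume (A) and $L/d\to c$.

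*Case $c=0$.* If $L/\sqrt d\to\infty$, Theorem 3 gives $\gamma_n\in\{k,k+1\}$ whp, where $k$ is an integer nearest to $a_n$. If $L/\sqrt d$ is bounded, Theorem 3 shows that $\max_kP(\gamma_n\in\{k,k+1\})$ is bounded away from $1$. A subsequence of the latter kind exists whenever $d\ne o(L^2)$, so this proves necessity.

*Case $0<c<\infty$.* Here $q\to1-e^{-u_c}<1$. By (13), there is a fixed $\delta\in(0,1]$ such that $\tau_k-\tau_{k+1}\ge3\delta$ for large $n$. Let $|k-k_0|\le2$. By (12), applied with $\delta/2$, and the bound $\mathbf{Var}\,T_k\le K/d$:

- if $\tau_k\ge\delta$, then $\gamma_n>k$ whp;
- if $\tau_k\le-\delta$, then $\gamma_n\le k$ whp.

By the definition of $k_0$, eventually $\tau_{k_0}<\delta$ and $\tau_{k_0-1}>-\delta$. Hence $\tau_{k_0+1}<-2\delta$ and $\tau_{k_0-2}>2\delta$, so $|\gamma_n-k_0|\le1$ whp. Moreover, $\tau_{k_0}\le-\delta$ or $\tau_{k_0-1}\ge\delta$. This excludes one of the two outer values.

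*Case $c=\infty$.* Here $q\to0$. For $m/2\le k\le d$, put $\chi_k=\mu_k^0/h_k$. On $\mathcal G$, (7) gives
$$h_k(1-K\chi_k)\le\log Z_k\le h_k(1-\chi_k/K),$$
and $h_k\ge\log m$. By Lemma 4, $\chi_k\to\infty$ implies $\gamma_n>k$ whp, and $\chi_k\to0$ implies $\gamma_n\le k$ whp. For $k<d$ we have $h_k\le h_{k+1}+\log m\le2h_{k+1}$, and hence $\chi_{k+1}\le2q\chi_k$.

Let $k$ be the least integer in $[m/2,d]$ with $\chi_k\le q^{-1/2}$, or $k=m$ if there is none. Then $\gamma_n\ge k$ whp. This follows from Theorem 2 if $k=\lceil m/2\rceil$, and from $\chi_{k-1}>q^{-1/2}\to\infty$ otherwise. Also $\gamma_n\le k+1$ whp. This is automatic if $k\ge d$, and follows from $\chi_{k+1}\le2q^{1/2}\to0$ otherwise. ∎

### Proof of Theorem 5

Here (A) holds and $c=\infty$. Let $k=d-\ell$. By Lemma 1(c), $u^+=(m^2/n)^{1/d}$ for large $n$. So $u^+$ and $q$ are at most $e^{-d/K}$. On $\mathcal G$ we have $U_j=(me^{Y_j}/n)^{1/d}$, and (1) gives, for $|S|=k$,
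$$\mu_S=(1+O(u^+))\,\frac{d!\,d^{\ell-d}}{\ell!}\,m^{1-\ell/d}\,n^{\ell/d}\exp\Big(\frac1d\sum_{j\in S}Y_j\Big).$$
By (6), $\sum_{j=1}^mY_j=-c_Em+O_P(\sqrt m)$. The $\ell+1$ terms omitted from $S$ are each $O(\log m)$. So by Stirling's formula, whp
$$\mu_S=\Lambda_\ell\,(1+O(d^{-1/3}))\quad\text{for all }S\text{ with }|S|=k.$$

Condition on $\mathcal F$ as in the proof of Lemma 4. Every point of $C_S$ has a coordinate at least $(1-u^+)/(\ell+1)$, so $C_S$ is disjoint from $I$. Along subsequences, there are two cases.

If $\Lambda_\ell\ge\log^2d$, a union bound gives $P(\gamma_n\le k)\le m^{\ell+1}e^{-\Lambda_\ell/2}+o(1)\to0$. The right side of the asserted formula tends to $1$, as required.

Now suppose $\Lambda_\ell<\log^2d$. A point lying in two of the corners lies in a corner with $k+1$ indices. By Lemma 3(b), the conditional expected number of such sample points is $O(m^\ell q\log^2d)=o(1)$. Remove these overlaps. The remaining parts of the corners are disjoint, and each has conditional expected count $\Lambda_\ell+o(1)$.

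The total count in these parts is binomial with mean $O(m^{\ell+1}\log^2d)$. The square of this mean is $o(n)$, so the total is within total variation distance $o(1)$ of a Poisson variable. Hence the individual counts are jointly within $o(1)$ of independent Poisson variables. By Proposition 1,
$$P(\gamma_n>k)=\big(1-e^{-\Lambda_\ell+o(1)}\big)^{\binom m{\ell+1}}+o(1).$$
If $\Lambda_\ell\to\infty$, this is the asserted formula. If $\Lambda_\ell$ stays bounded, both expressions tend to $0$. ∎

### Proof of Corollary 2

We have $\log\Lambda_\ell=\ell L/d-d+O(\log d)$. So Theorem 5 gives (ii) and (iii), and it gives (i) along subsequences on which $L/d^2$ is bounded away from zero.

It remains to prove (i) when $L=o(d^2)$. If $c<\infty$, Theorem 2 gives $\gamma_n<d$ whp. If $c=\infty$, then $u^+\ge n^{-1/d}=e^{-o(d)}$ by Lemma 1(c). Applying (3) and (8) with $k=d-1$ gives the same conclusion. ∎
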